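# Fewer Rounds for Zero-Sum Games via Self-Bounding Mini-Batch Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods solve an $N\times N$ zero-sum game to accuracy $\epsilon$ after reading $\tilde O(N/\epsilon^2)$ entries, but the best known schedule spreads these reads over $\tilde O(1/\epsilon)$ adaptive rounds. We show that for large games $\tilde\Theta(1/\sqrt\epsilon)$ rounds are necessary and sufficient. We also give an algorithm with total work $\tilde O(N/\epsilon^2)$ and parallel depth $\tilde O(\epsilon^{-2/3})$, all arithmetic included. Both upper bounds rest on self-bounding inequalities.

## 1 Introduction

We study the problem of finding a probability vector $x$ with
$$\max_i\,(Ax)_i\le\epsilon, \tag{1}$$
where $A=-A^\top\in[-1,1]^{N\times N}$. Every zero-sum game reduces to this form (Appendix A). Grigoriadis and Khachiyan [6] solve (1) by sampling $\tilde O(1/\epsilon^2)$ columns, which for large $N$ is a vanishing fraction of the input.

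Their method is sequential, since each column is drawn from a distribution that depends on all earlier ones. One can instead draw a mini-batch of $b$ columns per round. With stochastic mirror-prox [7], this gives a linear speedup until the number of rounds reaches $\tilde O(1/\epsilon)$, the iteration count of the deterministic methods [13, 14]. To our knowledge, no sublinear-time method uses fewer rounds.

A separate line of work counts exact matrix-vector products. Karmarkar, O'Carroll and Sidford [8] show that $\tilde O(\epsilon^{-2/3})$ products suffice, and Kornowski and Shamir [10] give lower bounds for deterministic methods. Each product, however, reads the whole matrix, and the computation between products is not counted. The follow-up paper [9] obtains work and depth bounds for Euclidean margin problems, and asks for improved work or depth for zero-sum games.

We approach these questions with an idea of Cotter, Shamir, Srebro and Sridharan [3], developed for non-negative smooth losses and sharpened in [17]. Large mini-batches require a faster base method, and its sampling error can be bounded by quantities that the method already controls. We obtain the following results.

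- We solve (1) with $\tilde O(1/\epsilon^2)$ columns in $O(\epsilon^{-1/2}\log N)$ rounds.
- We prove that $\Omega(\epsilon^{-1/2})$ rounds are needed by every randomized algorithm, even one that reads order $N^2\sqrt\epsilon$ entries. This settles the round complexity up to a factor of $\log N$.
- We solve (1) in depth $\tilde O(\epsilon^{-2/3})$ with the same work as [6], up to logarithms. This answers the question in [9] about zero-sum games.

## 2 Preliminaries

In one *round*, an algorithm names a set of entries of $A$ and receives their values. By antisymmetry, reading column $j$ also reveals row $j$. *Work* and *depth* are the total number of operations and the length of the longest chain of dependent operations. Real arithmetic, comparisons, $\exp$, $\ln$ and uniform random numbers have unit cost.

We assume $N\ge2$ and $\epsilon,\beta\in(0,1)$, where $\beta$ is the failure probability. The notation $\tilde O$ hides powers of $\log(N/(\epsilon\beta))$, and $C,C_0,\dots$ are absolute constants. Functions, products and quotients of vectors act coordinatewise.

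Both algorithms use the potential $W(X)=\sum_i e^{(AX)_i}$ of [6], for $X\ge0$. Since $X^\top AX=0$,
$$0\le\max_i(AX)_i\le\ln W(X). \tag{2}$$

The first algorithm splits the exponential in two. Let $H=e^2$ and
$$f(s)=\begin{cases}e^s&s\le2\\ H(s-1)&s>2,\end{cases}\qquad g(s)=e^{s+1}-f(s+1).$$
Both functions are convex, non-decreasing and continuously differentiable. The functions $f$ and $f'$ are $H$-Lipschitz, and $g$ vanishes on $(-\infty,1]$.

> **Algorithm 1: Split Implicit Steps**
>
> Parameters: step size $\eta$, mini-batch size $b$, iteration count $n$. Start with $X=0$ and repeat $n$ times:
>
> 1. Let $p=e^{AX}/W(X)$. Draw $b$ indices from $p$ and read their columns. Let $q$ be their empirical distribution.
> 2. Find $u,v\ge0$ with $\;u=q\,f'(\eta A(u+v))\;$ and $\;v=p\,g'(\eta Au)$.
> 3. Draw $b$ indices from $v/\|v\|_1$ and read their columns. Let $\hat v$ be $\|v\|_1$ times their empirical distribution ($\hat v=0$ if $v=0$).
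> 4. Set $\gamma=1/\max\{1,\eta\|v\|_1\}$ and $X\leftarrow X+\gamma\eta(u+\hat v)$.
>
> Return $X/\|X\|_1$.

Step 2 involves only known entries, because $u$ is supported on the mini-batch. A solution exists by Brouwer's theorem on the box $0\le u\le Hq$, $0\le v\le p\,g'(H\eta)$. The vector $AX$ is always known exactly.

The second algorithm uses two routines. $\mathrm{Mult}(y)$ draws $b$ indices $j$ with probability $|y_j|/\|y\|_1$ and averages the vectors $\|y\|_1\operatorname{sign}(y_j)A_{\cdot j}$, giving an unbiased estimate of $Ay$. $\mathrm{Solve}(p,\eta)$, specified in Lemma B.3, either returns an approximate solution of $w=pe^{\eta Aw}$ or reports failure.

> **Algorithm 2: Preconditioned Implicit Steps**
>
> Parameters: largest step $R$, mini-batch size $b$, iteration count $n$. Start with $X=\theta=0$ and repeat $n$ times:
>
> 1. Let $p=e^\theta/\|e^\theta\|_1$. If $\mathrm{Solve}(p,R)$ succeeds, take $\eta=R$ and its output $w$.
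> 2. Otherwise bisect $[0,R]$, keeping a success at the left end (initially $w=p$) and a failure at the right end. Stop at length at most $1/(200(R+2))$, and take $(\eta,w)$ from the left end.
> 3. Set $X\leftarrow X+\eta w$ and $\theta\leftarrow\theta+\eta\,\mathrm{Mult}(w)$.
>
> Return $X/\|X\|_1$.

Several ingredients are borrowed. Algorithm 1 resembles a regularized double oracle method [11], but it also uses the payoffs between read and unread strategies. In Algorithm 2, the step size search follows Monteiro and Svaiter [12]. The use of entropic proximal steps that stay multiplicatively close to a known vector comes from [8], and it accounts for the exponent $2/3$. What we add is an implementation of those steps in polylogarithmic depth and sublinear work. The preconditioner follows the multi-level sketching idea of [4].

## 3 Round and Depth Guarantees

**Theorem 1.** *Let $\eta=\max\{60,\epsilon^{-1/2}\}$, $n=\lceil8\eta\ln N\rceil$ and $b=\lceil C\eta^3\ln(2N/(\epsilon\beta))\rceil$, with $C$ sufficiently large. With probability at least $1-\beta$, Algorithm 1 solves (1). It reads $\tilde O(1/\epsilon^2)$ columns in $O(\epsilon^{-1/2}\log N)$ rounds.*

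**Theorem 2.** *Let $N\ge24/\epsilon$. Suppose a randomized algorithm reads at most $N^2\sqrt\epsilon/14$ entries in $n\ge1$ rounds, and solves (1) with probability greater than $1/3$ for every $A$. Then $n+1\ge(12\epsilon)^{-1/2}$.*

These two theorems count only accesses to $A$. The next one counts all computation. Let $\omega$ be any achievable exponent of matrix multiplication, and let $T_A\ge N$ be the work of multiplying by $A$ in logarithmic depth.

**Theorem 3.** *With $R=\epsilon^{-1/3}$ and suitable $n=\tilde O(R^2)$ and $b=\tilde O(R^4)$, Algorithm 2 solves (1) with probability at least $1-\beta$, in depth $\tilde O(\epsilon^{-2/3})$ and work $\tilde O(N/\epsilon^2)$. If $\mathrm{Mult}$ is replaced by the exact product, the depth is the same and the work is $\tilde O(\epsilon^{-2/3}T_A+\epsilon^{-2(\omega+1)/3})$.*

The tool we take from [3, 15] is that a non-negative $H$-smooth function $\phi$ on $\mathbb R$ satisfies $\phi'^2\le2H\phi$. We apply it at $r=0$ to $\phi(r)=f(r)-f(s)-f'(s)(r-s)$. For $g$ we use convexity and $g(1)=0$. This gives
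$$f(s)\le1+sf'(s)-\frac{(f'(s)-1)^2}{2H},\qquad g(s)\le sg'(s)-g'(s). \tag{3}$$

We sketch the proofs here and give them in full in Appendix B.

**Proof sketch for Theorem 1.** Let $\sigma=\|u-q\|_1$ and $\mu=\|v\|_1$. By (3), a full step lowers the sampled potential by order $\sigma^2+\mu$. A uniform bound on the sampling error is $\zeta\approx\eta/\sqrt b$, which is too large. We prove a bound of roughly $\zeta(\sigma+\mu)+\zeta^2$, and the decrease absorbs its first term.

The unread entries change the exponents by at most $\eta\mu$, so a step is damped only when $\mu>1/\eta$. Because the decrease is linear in $\mu$, there are only $O(\eta\log N)$ damped steps. We therefore accumulate mass of order $\eta^2\log N$ in $O(\eta\log N)$ rounds.

**Proof sketch for Theorem 2.** We hide a path of strategies, each of which beats its predecessor. Any solution must put weight near the end of the path, and a round reveals only one more vertex.

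**Proof sketch for Theorem 3.** The implicit equation is nearly linear when $\eta\|w-p\|_1$ is small. A preconditioner for it is an average of positive semidefinite matrices $Y\preceq4R^2I$. These obey the matrix self-bounding inequality $Y^2\preceq4R^2Y$, so $\tilde O(R^2)$ samples suffice in place of $\tilde O(R^4)$. The linear algebra then costs no more than reading a mini-batch.

## 4 Solving Games with Mini-Batches

Suppose that at most $b$ columns may be read per round. A larger batch can be spread over several rounds, so Theorem 1 needs $\tilde O(\epsilon^{-1/2}+\epsilon^{-2}/b)$ rounds. The table gives the resulting error after $n$ rounds, with $m=bn$ and logarithms omitted.

| Method | Error | Linear speedup up to | Arithmetic counted |
|---|---|---|---|
| Stochastic mirror-prox [7] | $n^{-1}+m^{-1/2}$ | $b=m^{1/2}$ | yes |
| Algorithm 2 | $n^{-3/2}+m^{-1/2}$ | $b=m^{2/3}$ | yes |
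| Algorithm 1 | $n^{-2}+m^{-1/2}$ | $b=m^{3/4}$ | no |

The last row is the rate of accelerated mini-batch methods for smooth objectives, although (1) is not smooth. By Theorem 2, its first term cannot be improved for large $N$.

For a learning example, take a data set with features in $[-1,1]$ that is separable with $\ell_1$-margin $\epsilon$. Let $N$ be the number of examples plus the number of features. Theorem 3 finds a separator in depth $\tilde O(\epsilon^{-2/3})$ and work $\tilde O(N/\epsilon^2)$.

## 5 Summary

For every budget between $\tilde O(N/\epsilon^2)$ and $N^2\sqrt\epsilon/14$ entries, the round complexity of zero-sum games is $\tilde\Theta(\epsilon^{-1/2})$. With work $\tilde O(N/\epsilon^2)$, depth $\tilde O(\epsilon^{-2/3})$ is achievable.

We have not determined the optimal depth. Theorem 2 bounds it below by $\Omega(\epsilon^{-1/2})$ for large $N$, and it is open whether step 2 of Algorithm 1 can be parallelized well enough to match this.

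## A Generalizing to Arbitrary Games

We use the symmetrization of [5]. Given a payoff matrix $G$ with entries in $[-1,1]$, let $G'_{ij}=(G_{ij}+3)/4\in[1/2,1]$ and
$$A=\begin{pmatrix}0&G'&-\mathbf 1\\-G'^\top&0&\mathbf 1\\ \mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}.$$
Let $(x,y,t)$ solve (1) with $\epsilon\le1/20$, and put $a=\|x\|_1$ and $c=\|y\|_1$. Then
$$G'y\le t+\epsilon,\qquad G'^\top x\ge t-\epsilon,\qquad a\le c+\epsilon.$$
Hence $t\le a+\epsilon$ and $1\le3c+3\epsilon$, so $c\ge1/4$. Also $a\ge t-\epsilon\ge c/2-2\epsilon>0$.

Let $U=\max_i(G'y)_i/c$ and $V=\min_j(G'^\top x)_j/a\in[1/2,1]$. Then $Uc\le Va+2\epsilon\le Vc+3\epsilon$. So $(x/a,y/c)$ has duality gap $4(U-V)\le48\epsilon$ in $G$. The matrix $A$ is sparse apart from constant blocks, so $T_A=O(\mathrm{nnz}(G)+N)$.

## B Complete Proofs

### B.1 Split Implicit Steps

Let $L=\ln(2N/(\epsilon\beta))$, $\delta=C_0\sqrt{L/b}$ and $\zeta=\eta\delta$. We take $C$ large enough that $\zeta\le1$. Fix an iteration, condition on the past, and put $h_0=\eta Ap$.

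**Lemma B.1.** *For large enough $C_0$, the following hold with probability at least $1-\beta/n$, for both $\psi=f$ and $\psi=|f'-1|$.*

1. $\|A(q-p)\|_\infty\le\delta$ *and* $\|A(\hat v-v)\|_\infty\le\delta\|v\|_1$.
2. $\langle p-q,\psi(h_0)\rangle\le\delta\langle p,\psi(h_0)^2\rangle^{1/2}$.
3. $\langle p-q,\psi(h_0+\eta A\xi)-\psi(h_0)\rangle\le\zeta\|\xi\|_1+\delta$ *whenever* $\|\xi\|_1\le e^{10\eta}$.

*Proof.* Item 1 is Hoeffding's inequality. For item 2, the average of $b$ independent copies of $Y\ge0$ falls below $\mathbb EY-t$ with probability at most $\exp(-bt^2/(2\mathbb EY^2))$. This follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

For item 3, let $Z_r$ be the supremum of the left side over $\|\xi\|_1\le r$. Since $\psi$ is $H$-Lipschitz, symmetrization and contraction [2] give
$$\mathbb EZ_r\le2H\eta r\,\mathbb E\Big\|\frac1b\sum_{j=1}^b\varsigma_jA_{i_j\cdot}\Big\|_\infty\le2H\eta r\sqrt{\frac{2\ln(2N)}b},$$
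where $i_j$ are the sampled indices and $\varsigma_j$ are random signs. Changing one sample changes $Z_r$ by at most $2H\eta r/b$. Apply the bounded differences inequality [1] to the $O(\eta)$ radii $r=2^j/\eta\le2e^{10\eta}$, $j\ge0$. This gives $Z_r\le\zeta r/2$ for all of them, and item 3 follows. All union bounds contribute logarithms that are $O(L)$. ∎

Write $h=\eta A(u+v)$, $h'=\eta Au$, $\mu=\|v\|_1$ and $\sigma=\|u-q\|_1=\langle q,|f'(h)-1|\rangle$.

**Lemma B.2.** *On the event of Lemma B.1,*
$$\langle p-q,f(h)\rangle\le C_1\big(\delta+\zeta^2+\zeta(\sigma+\mu)\big).$$

*Proof.* Let $\xi=u+v-q$. Then $\|\xi\|_1\le\sigma+\mu$, and also $\|\xi\|_1\le H+e^{H\eta+1}+1\le e^{10\eta}$. Decompose
$$h=h^\circ+d,\qquad h^\circ=h_0+\eta A\xi,\qquad d=\eta A(q-p).$$
We have $\|d\|_\infty\le\zeta$, and antisymmetry gives $\langle p-q,d\rangle=0$. Convexity and smoothness give $0\le f(h^\circ)-f(h)+f'(h)d\le H\zeta^2/2$. Therefore
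$$\langle p-q,f(h)\rangle\le\langle p-q,f(h^\circ)\rangle+\langle p-q,(f'(h)-1)d\rangle+H\zeta^2/2. \tag{4}$$

For the middle term, take $\psi=|f'-1|\le H$. Items 2 and 3 give
$$\langle p,\psi(h)\rangle\le\sigma+2H\zeta+\langle p-q,\psi(h^\circ)\rangle=O(\sigma+\mu+\zeta).$$
The middle term is thus at most $\zeta(\sigma+\langle p,\psi(h)\rangle)=O(\zeta^2+\zeta(\sigma+\mu))$.

The first term of (4) is at most $\delta\langle p,f(h_0)^2\rangle^{1/2}+\zeta(\sigma+\mu)+\delta$. Since $f$ grows linearly and $g'$ exponentially, $f^2=O(1+g')$, so $\langle p,f(h')^2\rangle=O(1+\mu)$. Also $\|h_0-h'\|_\infty\le\zeta+\eta\sigma$. Hence
$$\delta\langle p,f(h_0)^2\rangle^{1/2}=O\big(\delta(1+\mu+\zeta+\eta\sigma)\big)=O(\delta+\zeta(\sigma+\mu)).$$
Substituting into (4) proves the lemma. ∎

**Proof of Theorem 1.** Assume the event of Lemma B.1 in every iteration. Since $\gamma\eta\mu\le1$, we have $\gamma h-1\le\gamma h'$. By monotonicity and convexity, with $f(0)=1$ and $g(0)=0$,
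$$e^{\gamma h}=f(\gamma h)+g(\gamma h-1)\le1-\gamma+\gamma f(h)+\gamma g(h').$$
By (3), step 2 and Jensen's inequality,
$$\langle q,f(h)\rangle\le1+\langle u,h\rangle-\frac{\sigma^2}{2H},\qquad\langle p,g(h')\rangle\le\langle v,h'\rangle-\mu.$$
Moreover $\langle u,h\rangle+\langle v,h'\rangle=\eta(u^\top Au+u^\top Av+v^\top Au)=0$. Thus
$$\langle p,e^{\gamma h}\rangle\le1+\gamma\Big(\langle p-q,f(h)\rangle-\frac{\sigma^2}{2H}-\mu\Big).$$

Replacing $v$ by $\hat v$ changes each exponent by at most $\gamma\eta\mu\delta\le\delta$. Apply Lemma B.2 together with $C_1\zeta\sigma\le\sigma^2/(4H)+HC_1^2\zeta^2$. Since $\delta^2\le C_0^2/(C\eta^3)$, a large $C$ ensures that $C_1\zeta\le1/2$ and that the terms in $\delta$ and $\zeta^2$ total at most $1/(8\eta)$. We get
$$\ln\frac{W(X_{\rm new})}{W(X)}\le\frac1{8\eta}-\gamma\Big(\frac{\sigma^2}{4H}+\frac\mu2\Big). \tag{5}$$

Call an iteration *long* if $\gamma=1$ and $\sigma\le1/2$, and *short* otherwise. A long iteration adds at least $\eta/2$ to $\|X\|_1$. In a short one, the subtracted term in (5) is at least $1/(2\eta)$. Indeed, either $\gamma\mu=1/\eta$, or $\gamma=1$ and $\sigma^2/(4H)\ge1/(16H)\ge1/120$.

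Let $S$ count the short iterations. Summing (5), and using (2) and $\ln N\le n/(8\eta)$,
$$0\le\max_i(AX)_i\le\frac n{4\eta}-\frac S{2\eta}.$$
So $S\le n/2$ and $\|X\|_1\ge n\eta/4$. The error of the output is at most $1/\eta^2\le\epsilon$. The algorithm reads at most $2nb$ columns in $2n$ rounds. ∎

### B.2 The Lower Bound

**Proof of Theorem 2.** Let $K=n+1\ge2$ and $\alpha=1/(2K)$, and suppose that $12K^2\epsilon<1$. Then $N\ge288K^2$. Put $i_0=2$, and draw distinct $i_1,\dots,i_{K+1}$ uniformly from $\{3,\dots,N\}$. Set
$$A_{1j}=\alpha\quad(j\ge3),\qquad A_{i_0,1}=1,\qquad A_{i_{k+1},i_k}=1\quad(0\le k\le K).$$
Complete $A$ by antisymmetry and with zeros.

*A solution must reach the end of the path.* Let $x$ solve (1), and write $y=x_1$ and $z_k=x_{i_k}$. The rows of $A$ give
$$z_{k-1}-z_{k+1}\le\alpha y+\epsilon\quad(1\le k\le K),\qquad y\le z_1+\epsilon,\qquad\alpha(1-y-z_0)\le z_0+\epsilon.$$
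Suppose $z_K,z_{K+1}\le\epsilon$. Telescoping gives $z_0,z_1\le y/2+(K+1)\epsilon$. Hence $y\le(2K+4)\epsilon$ and $z_0\le(2K+3)\epsilon$. The last row inequality then gives $\alpha\le(2K+8)\epsilon\le6K\epsilon$, a contradiction. So $z_K+z_{K+1}>\epsilon$.

*The end stays hidden.* Fix the algorithm's randomness. Simulate it, enforcing its budget, and answer round $t$ as if the path ended at $i_t$. The simulated queries of round $t$ depend only on $i_1,\dots,i_{t-1}$. An answer is wrong only if it concerns a pair $\{i_k,i_{k+1}\}$ with $k\ge t$. Given $i_1,\dots,i_{t-1}$, each such pair is uniform over at least $N^2/8$ possibilities. So the simulation differs from the true run with probability at most
$$\frac{N^2\sqrt\epsilon}{14}\cdot\frac{8K}{N^2}\le\frac16.$$

The simulated output depends only on $i_1,\dots,i_n$, so it satisfies $\mathbb E[z_K+z_{K+1}]\le4/N$. By Markov's inequality it solves (1) with probability at most $4/(N\epsilon)\le1/6$. The true run therefore succeeds with probability at most $1/3$. ∎

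### B.3 Preconditioned Implicit Steps

Set
$$\kappa=\frac1{2800R},\qquad\tau=\frac\kappa{50},\qquad n=\Big\lceil\frac{\ln(8N/\beta)}{\kappa^2}\Big\rceil.$$
There will be $O(n\log^2(2R))$ calls to $\mathrm{Mult}$. By Hoeffding's inequality, we can choose $b=\tilde O(R^4)$, with $b\ge2R^2/\kappa^2$, so that with probability at least $1-\beta/4$ all calls satisfy
$$\|\mathrm{Mult}(y)-Ay\|_\infty\le(\tau/R)\|y\|_1. \tag{6}$$
We also allow total failure probability $\beta/4$ for all uses of Lemma B.6.

For $w>0$, define the residual $\rho=\ln(w/p)-\eta Aw$. Call $w$ *accurate* if
$$\|w\|_1\le2,\qquad\|\rho\|_\infty\le1,\qquad\langle w,\rho^2\rangle\le\kappa^2.$$
Let $w(\eta)$ be the exact solution of $\rho=0$ given by Lemma B.4, and put $M(\eta)=\eta\|w(\eta)-p\|_1$.

**Lemma B.3.** *There is a routine $\mathrm{Solve}(p,\eta)$, for $0<\eta\le R$, that builds one preconditioner and makes $O(\log(2R))$ calls to it and to $\mathrm{Mult}$. On the events above, any vector it returns is accurate, and it succeeds whenever $M(\eta)\le1/100$.*

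*Proof.* **The routine.** Compute $c=\mathrm{Mult}(p)$ and $z=pe^{\eta c}$. Fail if $\|z\|_1>2$. Put
$$D=\operatorname{diag}(z),\qquad B=\eta D^{1/2}AD^{1/2},\qquad K=I-B.$$
Then $K^\top K=I+B^\top B\succeq I$, and Lemma B.6 provides $Z$ with $\|I-KZK^\top\|\le0.1$.

Let $\ell(s)=\ln(1+s)$ for $|s|\le1/20$, extended by its tangent lines. Thus $|\ell'-1|\le1/19$. Define
$$\Gamma(s)=D^{1/2}\big[\ell(s)+\eta c-\eta A(z(1+s))\big].$$
Starting at $s=0$, repeat $\lceil\log_4(5R/\tau)\rceil$ times the update
$$s\leftarrow s+D^{-1/2}y,\qquad y=-ZK^\top\Gamma(s),$$
using $\mathrm{Mult}$ for the product with $A$ in $\Gamma$ and for the one in $K^\top$. Clip the final $s$ to $\bar s\in[-1/20,1/20]^N$ and let $w=z(1+\bar s)$. Estimate its residual by $\hat\rho$, using one more call. Return $w$ if
$$\|w\|_1\le2,\qquad\|\hat\rho\|_\infty\le3/4,\qquad\langle w,\hat\rho^2\rangle^{1/2}\le3\kappa/4,$$
and fail otherwise. When $\|w\|_1\le2$, (6) shows that each of the last two quantities is within $3\tau$ of its true value. So a returned vector is accurate.

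**Convergence.** Suppose $M(\eta)\le1/100$, and write $w(\eta)=z(1+s^*)$. Then
$$\|\ln(1+s^*)\|_\infty=\eta\|Aw(\eta)-c\|_\infty\le1/100+\tau\le1/50.$$
Hence $\|s^*\|_\infty\le1/40$, $\Gamma(s^*)=0$ and $\|z\|_1\le e^{1/50}$.

Moving $s$ by $D^{-1/2}y$ changes $\Gamma$ by $Ky+Ey$, where $E$ is diagonal and $\|E\|\le1/19$. Since $\|Ky\|\ge\|y\|$, for every $s$ we have
$$\|D^{1/2}(s-s^*)\|\le\tfrac{19}{18}\|\Gamma(s)\|,\qquad\|z(1+s)\|_1\le1+\tfrac32\|\Gamma(s)\|. \tag{7}$$

The computed step is $y=-Z(K^\top(\Gamma+r_1)+r_2)$, where by (6)
$$\|r_1\|\le\sqrt2\,\tau\|z(1+s)\|_1,\qquad\|r_2\|\le2\tau\|\Gamma+r_1\|.$$
So $\nu:=\|r_1\|+\|r_2\|\le5\tau(1+\|\Gamma\|)$. From $Ky=-KZK^\top(\Gamma+r_1+K^{-\top}r_2)$ we get
$$\|\Gamma+Ky\|\le0.1\|\Gamma\|+1.1\nu,\qquad\|y\|\le1.1(\|\Gamma\|+\nu).$$
It follows that $\|\Gamma_{\rm new}\|\le\|\Gamma\|/4+6\tau$. Since $\|\Gamma(0)\|\le5R$, the final iterate has $\|\Gamma(s)\|\le9\tau$. By (7), $\|D^{1/2}(s-s^*)\|\le10\tau$.

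**Clipping.** A clipped coordinate has $|s_i-s_i^*|\ge1/40$, so
$$|s_i-\bar s_i|\le|s_i-s_i^*|\le40(s_i-s_i^*)^2.$$
Thus $\|z(s-\bar s)\|_1\le4000\tau^2$, and
$$\|\Gamma(\bar s)\|\le9\tau+\tfrac{20}{19}\cdot10\tau+4000\sqrt2\,R\tau^2\le20\tau.$$
Since $\Gamma(\bar s)=D^{1/2}\rho$ and $w\le1.05z$, this gives $\langle w,\rho^2\rangle^{1/2}\le21\tau\le\kappa/2$.

Finally, $\rho=\ln(w/w(\eta))-\eta A(w-w(\eta))$, so $\|\rho\|_\infty\le0.08+10\sqrt2R\tau\le1/2$. Also $\|w\|_1\le1.05e^{1/50}\le2$. The test is therefore passed. ∎

**Proof of Theorem 3.** **Progress.** Call an iteration *long* if $\eta=R$ and $\|w\|_1\ge1/2$, and *short* otherwise. We claim that a short iteration has $\|w-p\|_1\ge7\kappa$.

This is clear if $\|w\|_1<1/2$. Otherwise bisection was used, and by Lemma B.3 its right end has $M>1/100$. By Lemma B.4, $M$ is $(R+2)$-Lipschitz on $[0,R]$, so the left end has $M(\eta)\ge1/200$. Hence $\|w(\eta)-p\|_1\ge14\kappa$, and Lemma B.5 proves the claim.

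Let $\lambda_t=\langle p,e^{\eta Aw}\rangle$ in iteration $t$, and let $S$ count the short iterations. Lemma B.5 gives
$$\sum_t\ln\lambda_t\le n\kappa^2-8S\kappa^2.$$

**Sampling error.** The bound $\|w\|_1\le2$ is checked exactly. So, given the past, each coordinate of the error $\eta(\mathrm{Mult}(w)-Aw)$ in step 3 is centered and sub-Gaussian with variance proxy $4R^2/b\le2\kappa^2$. Consequently $\|e^{\theta_t}\|_1/\prod_{j\le t}(\lambda_je^{\kappa^2})$ is a supermartingale starting at $N$. By the Markov and Azuma inequalities, with probability at least $1-\beta/2$,
$$\ln\|e^{\theta_n}\|_1\le2n\kappa^2+\sum_t\ln\lambda_t,\qquad\|\theta_n-AX\|_\infty\le2n\kappa^2.$$
Therefore
$$0\le\max_i(AX)_i\le(5n-8S)\kappa^2.$$
So $S\le5n/8$ and $\|X\|_1\ge3nR/16$. The error of the output is at most $27\kappa^2/R\le R^{-3}=\epsilon$. The argument also covers exact products.

**Cost.** There are $\tilde O(R^2)$ calls to $\mathrm{Solve}$, each of polylogarithmic depth. With sampling, $\mathrm{Mult}$ costs $\tilde O(R^4N)$. So does the preconditioner, since $k^3\le k^2N=\tilde O(R^4N)$ in Lemma B.6. The total work is $\tilde O(R^6N)=\tilde O(N/\epsilon^2)$. With exact products, each call costs $\tilde O(T_A+R^{2\omega})$, which gives the second bound. ∎

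### B.4 Some Technical Lemmas

**Lemma B.4.** *There is a curve $w(\eta)>0$, $\eta\ge0$, with $\ln(w(\eta)/p)=\eta Aw(\eta)$ and $\|w(\eta)\|_1\le1$. It is $1$-Lipschitz in $\ell_1$.*

*Proof.* Any solution has $0=\langle w,\ln(w/p)\rangle\ge\|w\|_1-1$, and hence $pe^{-\eta}\le w\le pe^\eta$. The Jacobian $\operatorname{diag}(1/w)-\eta A$ has positive definite symmetric part, so it is invertible. The implicit function theorem and these bounds extend $w(0)=p$ to all $\eta\ge0$. Differentiating the equation and pairing with $\dot w$ gives
$$\|\dot w\|_1^2\le\sum_i\dot w_i^2/w_i=\dot w^\top Aw\le\|\dot w\|_1.\qquad∎$$

**Lemma B.5.** *If $w$ is accurate, then $\langle p,e^{\eta Aw}\rangle\le1+\kappa^2-\|w-p\|_1^2/6$ and $\|w-w(\eta)\|_1\le7\kappa$.*

*Proof.* We have $pe^{\eta Aw}=we^{-\rho}\le w(1-\rho+\rho^2)$ and $\langle w,\rho\rangle=\langle w,\ln(w/p)\rangle$. Hence
$$\langle p,e^{\eta Aw}\rangle\le1+\kappa^2-\sum_i\Big(w_i\ln\frac{w_i}{p_i}-w_i+p_i\Big).$$
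Each summand is at least $(w_i-p_i)^2/(2\max\{w_i,p_i\})$. The first claim follows by Cauchy–Schwarz, since these maxima sum to at most $3$.

For the second claim, let $w^*=w(\eta)$ and $s=\ln(w^*/w)$. By antisymmetry,
$$J:=\sum_i|w_i-w_i^*|\,|s_i|=\langle w-w^*,\rho\rangle.$$
Coordinates with $|s_i|\ge2|\rho_i|$ contribute at most $J/2$ to the right side. The others have $|s_i|\le2$, so $|w_i-w_i^*|\le3.2w_i|s_i|\le7w_i|\rho_i|$. Thus $J\le14\kappa^2$. On the other hand,
$$J\ge\sum_i\frac{(w_i-w_i^*)^2}{\max\{w_i,w_i^*\}}\ge\frac{\|w-w^*\|_1^2}3.\qquad∎$$

**Lemma B.6.** *Let $B$ be as in Lemma B.3, and let $\beta'\in(0,1)$. With probability at least $1-\beta'$, one can build a symmetric operator $Z$ with*
$$0.9\,(I+B^\top B)^{-1}\preceq Z\preceq1.1\,(I+B^\top B)^{-1}.$$
*Building or applying it takes polylogarithmic depth and work $\tilde O(R^2+\min\{kN,T_A\}+k^\omega)$, where $k=\min\{N,O(R^2\log(N/\beta'))\}$.*

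*Proof.* Let $\pi=z/\|z\|_1$ and $\Lambda=4R^2$. Consider a matrix $V$, with at most $N$ columns, whose rows satisfy $\|V_i\|^2\le\Lambda\pi_i$. Put $P=I+V^\top V$. For $i\sim\pi$, the matrix $Y=P^{-1/2}V_i^\top V_iP^{-1/2}/\pi_i$ satisfies
$$0\preceq Y\preceq\Lambda I,\qquad\mathbb EY^2\preceq\Lambda\,\mathbb EY\preceq\Lambda I.$$
By the matrix Bernstein inequality [16], an average of $k_0$ independent copies deviates from its mean by more than $t$ in operator norm with probability at most $2N\exp(-k_0t^2/(2\Lambda(1+t/3)))$.

So sample $k_0=O(\Lambda\log(N/\beta'))$ rows and scale them by $(k_0\pi_i)^{-1/2}$. Merge repeated rows, preserving the Gram matrix. The result $\tilde V$ has at most $k$ rows, and with probability at least $1-\beta'/2$,
$$0.96P\preceq I+\tilde V^\top\tilde V\preceq1.04P.$$

The rows of $B$ satisfy the hypothesis. Let $U$ be the resulting sample. Column $j$ of $U$ has squared norm at most $\eta^2\|z\|_1z_j\le\Lambda\pi_j$, so the construction applies again to $U^\top$. This gives a matrix $F_0\succeq I$ within a factor $1\pm0.04$ of $F=I+UU^\top$. It is computed from a submatrix of $A$ of size at most $k\times k$, and $\|F_0\|\le1+\Lambda$.

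With $Y_0=I-F_0/(1+\Lambda)$, form
$$Q=(1+\Lambda)^{-1}\prod_{j<J}\big(I+Y_0^{2^j}\big)=F_0^{-1}\big(I-Y_0^{2^J}\big).$$
For sufficiently large $J=O(\log(2R))$, we have $\|I-F^{1/2}QF^{1/2}\|\le0.1$. Define
$$Z=I-U^\top\sum_{j<J}Q(I-FQ)^j\,U.$$
The Woodbury identity gives $(I+U^\top U)^{-1}=I-U^\top F^{-1}U$. Since $\|F^{-1/2}U\|\le1$,
$$\|Z-(I+U^\top U)^{-1}\|\le10^{-J}.$$
As $(I+B^\top B)^{-1}\succeq I/(1+\Lambda)$, the required bounds hold once $10^{-J}\le0.05/(1+\Lambda)$.

Building $Q$ takes $O(J)$ products of $k\times k$ matrices. Applying $Z$ takes $O(J)$ products with $Q$, $U$ and $U^\top$. The last two cost $O(kN)$ directly, or $O(T_A)$ through $A$. Each of these operations has logarithmic depth. ∎
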